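# Aligning Points to Lines in Space: Four Pairs Are Necessary and Sufficient for PnP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Perspective-$n$-Point (PnP) problem we are given $n$ points in $\mathbb R^3$ and $n$ lines through the origin, and seek a rigid motion that brings each point close to its line. For the planar analogue, Jubran and Feldman constructed $O(n^3)$ candidates that approximate all $n$ distances of every motion simultaneously. They left higher dimensions open.

We prove that for PnP there are $O(n^4)$ such candidates, each computed from four input pairs. The approximation factor is an absolute constant, and nothing is assumed about noise, scale or general position. A single list therefore approximates every log-Lipschitz cost, including M-estimators and costs that ignore outliers. We derive a worst-case guarantee for four-point RANSAC, and versions for unknown matching and for angular error.

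The result is tight in three ways. First, $\Omega(n^4)$ candidates are necessary for every constant factor. Second, every three-point solver has an unbounded approximation factor, even for a square marker. Third, if a single line may miss the origin, then in every dimension $d\ge3$ five pairs can require arbitrarily many candidates.

**Index Terms.** Approximation algorithms, camera pose, points-to-lines alignment, minimal solvers, RANSAC.

## 1 Introduction

We first define simultaneous approximation, and then the alignment problem to which we apply it.

**Simultaneous approximation.** Let $A=\{(p_1,\ell_1),\dots,(p_n,\ell_n)\}$ be point-line pairs in $\mathbb R^d$. An *alignment* is a map $gp=Rp-t$, where $R$ is a rotation. Its *residuals* are
$$r_i(g)=\operatorname{dist}(gp_i,\ell_i),\qquad i\in[n]=\{1,\dots,n\}.$$

**Definition 1 (centroid set).** An alignment $g$ *$c$-dominates* $g^*$ if $r_i(g)\le c\,r_i(g^*)$ for every $i\in[n]$. A *$c$-centroid set* for $A$ is a set of alignments such that every alignment is $c$-dominated by one of its members.

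Such a set can be computed before choosing a loss function, an inlier threshold or a number of outliers. Jubran and Feldman [1] proved that every planar input has a $16$-centroid set of size $O(n^3)$.

**The PnP problem** is the case where $d=3$ and the pairs are *central*, meaning that every line contains the origin. The origin is a calibrated camera, the lines are its pixels, and the alignment is the pose of an observed object [6]. This is the problem that motivates [1].

The planar proof eliminates the translation and is left with one angle. In space several angles interact, and a residual may be small only near a hyperbola $xy=\delta$. If two other residuals behave like $|x|$ and $|y|$, then each of the $\log(1/\delta)$ scales along the hyperbola needs its own candidate. We show that this happens for general lines, and that it never happens for a central camera.

### 1.1 Generalizations

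**Robust costs.** Following [1], a function $f:[0,\infty)^n\to[0,\infty)$ is *$s$-log-Lipschitz* if it is non-decreasing in each coordinate and $f(\lambda v)\le\lambda^sf(v)$ for all $\lambda\ge1$. We put $\operatorname{cost}(A,g)=f(r_1(g),\dots,r_n(g))$. Examples are weighted sums of powers, Huber and truncated losses, the median, and the sum of the $n-k$ smallest residuals.

**Unknown matching.** The cost is also minimized over the bijections between points and lines.

**Angular error.** Residuals are measured as angles at the camera. This form of reprojection error also penalizes points that lie behind the camera.

### 1.2 Our contribution

**A centroid set for PnP.** There is an absolute constant $c_0$ such that every central input in $\mathbb R^3$ has a $c_0$-centroid set of size $O(n^4)$. It is obtained by running one constant-time solver on every four pairs (Theorem 11). Table 1 lists consequences. The solver is explicit, but $c_0$ comes from compactness arguments and we do not estimate it.

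**Matching lower bounds.** Three generic exact pairs determine a pose up to finitely many choices, so one might expect $O(n^3)$ candidates to suffice. In fact the size $\Theta(n^4)$ is optimal (Theorem 15), and no three-point solver approximates even the least-squares cost (Theorem 16).

**General lines.** For non-central pairs in any dimension $d\ge3$, no function of $n$ bounds the size of a constant-factor centroid set (Theorem 17).

**A framework for two parameters.** The upper bound rests on a simultaneous approximation theorem for maps of two angles (Theorem 8).

| Cost | Candidates | Time | Factor | Result |
|---|---|---|---|---|
| Any $s$-log-Lipschitz cost | $O(n^4)$ | $O(n^5)$ | $c_0^s$ | Corollary 12 |
| Sum of losses, unknown matching | $O(n^8)$ | $O(n^{11})$ | $c_0^s$ | Corollary 12 |
| $k$ outliers, discarding $\varepsilon n$ more | $\tilde O(\varepsilon^{-4})$ | $\tilde O(n\varepsilon^{-4})$ | $c_0^s$ | Theorem 13 |
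| Any $s$-log-Lipschitz cost of the angles | $O(n^4\log^2\kappa)$ | $O(n^5\log^2\kappa)$ | $c_1^s$ | Theorem 14 |

*Table 1: Results for PnP, for costs that can be evaluated in linear time. The parameter $\kappa$ bounds the depth ratio and the inverse angular separation of the lines.*

## 2 Related Work

**Simultaneous approximation.** Besides [1], the closest results are for linear residuals on a sphere [3] and for aligning points to points in $\mathbb R^d$ [2]. The latter lists lines as future work. From these papers we take the strategy of moving an unknown solution to the nearest constraint, including the initial translation. Approximate Pareto sets [15] use the same notion of domination, but their general size bounds depend on the range of the objective values.

**Provable PnP.** Least squares has been treated by semidefinite relaxations [5], [4], which find the optimum when the relaxation is tight. General algebraic methods give polynomial time for many other fixed costs. Vigneron [8] gives approximation schemes for sums of algebraic functions. Enqvist et al. [7] maximize the number of inliers for a given threshold exactly, in $O(n^7)$ time for six parameters. Aiger et al. [9] obtain an additive approximation in a bounded scene with a known vertical direction. These methods do not give one list for all costs whose size depends only on $n$.

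**Small samples.** RANSAC [6] usually solves triples, which are unstable near the *danger cylinder* [12]. Fan et al. [11] study the conditioning of minimal problems in general. The four-point solver of Lehavi and Osserman [10] is proved correct for generic noiseless input. We know of no earlier small-sample PnP solver with a worst-case guarantee on all residuals. Describing by two angles the poses that satisfy two pairs is standard; see [18].

**Tools.** Lemma 4 uses ascending chains of ideals of Lie derivatives, an idea from Novikov and Yakovenko [13]. Doubling inequalities on algebraic curves, and the hyperbola as their basic obstruction, appear in Yomdin's work on analytic parametrization [14]. Theorem 13 uses sample compression [17].

## 3 Optimization Framework

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$, with its flat metric and coordinates $(\psi,\varphi)$. Its diameter is less than $5$. Semialgebraic subsets of $\mathbb T$ are defined through the sines and cosines of the coordinates. Let $\mathcal P_D$ be the real trigonometric polynomials of degree at most $D$ in each coordinate.

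We use a real RAM that can find roots of constant-degree polynomials. Quantifier elimination and sampling of connected components then take $O(1)$ time on semialgebraic sets of constant complexity [16].

**Definition 2 (minima set).** Let $S\subseteq\mathbb T$ be compact and semialgebraic, and let $h$ be a trigonometric polynomial. The set $M(S,h)$ consists of one point, chosen by a fixed rule, from each connected component of the set of local minimizers of $h$ on $S$. Minimizers need not be strict. For a vector-valued $F$ we put $M(S,F)=M(S,\|F\|^2)$.

**Observation 3.** *$M(S,h)$ meets every connected component of every set $\{x\in S:h(x)\le\eta\}$. If $S$ and $h$ have constant complexity, then $M(S,h)$ has constant size and takes $O(1)$ time to compute.*

*Proof.* The local minimizers form a semialgebraic set of bounded complexity, which gives the second claim. Along a semialgebraic path of local minimizers, $h$ is piecewise monotone and has a local minimum everywhere, so it is constant. Hence $h$ is constant on each component of local minimizers.

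A sublevel set has finitely many components, all compact. A minimizer of $h$ on one of them is thus a local minimizer on $S$. Its whole component of local minimizers lies in that same sublevel component. ∎

For $G\in\mathcal P_D$, an *orbit of $G$* is a solution $\gamma:\mathbb R\to\mathbb T$ of $\gamma'=\nabla^\perp G(\gamma)$, where $\nabla^\perp G=(-\partial_\varphi G,\partial_\psi G)$. It runs along a level curve of $G$ at speed $\|\nabla G\|$.

**Lemma 4 (doubling).** *For all $D,B,T$ there is $c$ with the following property. Let $\gamma$ be an orbit of some $G\in\mathcal P_D$ with coefficients bounded by $B$. Let $h\in\mathcal P_{2D}$, $u=h\circ\gamma$ and $0<\tau\le T$. Then*
$$\max_{[-\tau,\tau]}|u|\le c\cdot\min\Big\{\max_{[0,\tau]}|u|,\ \max_{[-\tau,0]}|u|\Big\}.$$

*Proof.* Put $h_0=h$ and $h_{k+1}=\nabla h_k\cdot\nabla^\perp G$, so that $u^{(k)}=h_k\circ\gamma$. Regard $h_k$ as a polynomial in the coefficients of $G$ and $h$ and in the sines and cosines of the coordinates. By Hilbert's basis theorem, $h_N=\sum_{k<N}a_kh_k$ for some $N\geq1$ and polynomials $a_k$ that depend only on $D$.

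After normalizing $h$, all arguments of the $a_k$ are bounded. Thus $w(t)=u(\tau t)$ satisfies
$$|w^{(N)}|\le E\sum_{k<N}|w^{(k)}|,\qquad E=E(D,B,T).$$
Let $W=(w,\dots,w^{(N-1)})$. If $W(0)=0$ then $w\equiv0$ by Grönwall's inequality. Otherwise rescale so that $\|W(0)\|=1$. Grönwall's inequality now bounds $W$ and $w^{(N)}$ uniformly on $[-1,1]$.

Moreover, $\max_{[0,1]}|w|$ is uniformly bounded away from zero. If not, the Arzelà–Ascoli theorem would give a sequence of such functions tending to $0$ in $C^{N-1}[0,1]$, contradicting $\|W(0)\|=1$. The interval $[-1,0]$ is symmetric. ∎

**Lemma 5 (approximation on a curve).** *For all $D,B,T$ there is $c$ with the following property. Let $G$ and $\gamma$ be as in Lemma 4. Let $\Gamma\subseteq\{G=0\}$ be compact and semialgebraic, with $x=\gamma(0)\in\Gamma$ and $\nabla G(x)\ne0$. Let $h_1,\dots,h_n\in\mathcal P_{2D}$ be non-negative, and let $C=\bigcup_mM(\Gamma,h_m)$.*

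*Suppose that for some $|t|\le T$ we have $\gamma(t)\in C$, and $\gamma$ stays in $\Gamma$ between times $0$ and $t$. Then some $x'\in C$ satisfies $h_m(x')\le c\,h_m(x)$ for all $m$.*

*Proof.* Take such a $t$ with $|t|$ minimal, and let $x'=\gamma(t)$. We may assume $t\ne0$. Fix $m$. By Observation 3, the semialgebraic set $\{y\in\Gamma:h_m(y)\le h_m(x)\}$ contains a simple path from $x$ to a point of $C$.

The orbit never meets a zero of $\nabla G$, so near each of its points it coincides with $\{G=0\}$. The path therefore follows the orbit in one direction, either until the path ends or for all time. By minimality, it covers $\gamma([0,|t|])$ or $\gamma([-|t|,0])$. On that piece $h_m\le h_m(x)$, and Lemma 4 applies. ∎

The bound on the time is essential: an orbit of $xy-\delta$ needs time of order $\log(1/\delta)$ to pass the origin. The next definition prevents such slow passages.

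**Definition 6 (tame map).** A map $F=(F^1,F^2)\in\mathcal P_D^2$ is *tame* if, at every $x$ with $F(x)=0$ and $DF(x)=0$, we have $D^2F(x)[\xi,\xi]\ne0$ for every non-zero $\xi\in\mathbb R^2$.

Fix a compact family $\mathcal F\subset\mathcal P_D^2$ of tame maps. Let $\sigma_F(x)$ be the Frobenius norm of $DF(x)$. Choose $L\ge1$ such that, for all $F\in\mathcal F$, the map $DF$ is $L$-Lipschitz in this norm and the second-order Taylor expansion of $F$ has error at most $L\|\xi\|^3$.

**Lemma 7.** *There is $K=K(\mathcal F)\ge1$ such that, if $F\in\mathcal F$ and $x,y$ lie in one component of $\{\|F\|\le\eta\}$, then*
$$\operatorname{dist}(x,y)\le K\big(\sqrt\eta+\sigma_F(x)\big).$$

*Proof.* There is $b\in(0,1]$ such that $\sqrt{\|F(x)\|}+\sigma_F(x)\le b$ implies $\|\frac12D^2F(x)[\xi,\xi]\|\ge b\|\xi\|^2$ for all $\xi$. Otherwise a limit of counterexamples would violate tameness.

Put $h=\sqrt\eta+\sigma_F(x)$ and $K=40L/b^2$. If $h\ge b^2/(8L)$ then $Kh\ge5$ and we are done. Otherwise, whenever $4h/b<\|\xi\|\le b/(2L)$,
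$$\|F(x+\xi)\|\ge\tfrac b2\|\xi\|^2-h\|\xi\|-h^2>h\|\xi\|-h^2\ge\eta.$$
The component cannot cross this annulus, so $\operatorname{dist}(x,y)\le4h/b$. ∎

For $a\in\{1,2\}$, define the compact set
$$\Gamma_a(F)=\{x\in\mathbb T:F^a(x)=0,\ \ 2\|\nabla F^a(x)\|\ge\sigma_F(x)\}.$$

**Theorem 8 (simultaneous approximation).** *There is $c=c(\mathcal F)$ such that, for all $F_1,\dots,F_n\in\mathcal F$ and $x^*\in\mathbb T$, the set*
$$\bigcup_{l,m\in[n]}M(\mathbb T,F_l)\cup M(\Gamma_1(F_l),F_m)\cup M(\Gamma_2(F_l),F_m)$$
*of size $O(n^2)$ contains a point $x'$ with $\|F_i(x')\|\le c\|F_i(x^*)\|$ for every $i\in[n]$.*

*Proof.* Put $f_i=\|F_i(x^*)\|$, $\sigma_i=\sigma_{F_i}(x^*)$ and $d_i=f_i/(\sigma_i+\sqrt{f_i})$, with $d_i=0$ if $f_i=0$. Taylor's formula gives
$$\operatorname{dist}(x,x^*)\le\lambda d_i\quad\Longrightarrow\quad\|F_i(x)\|\le(1+\lambda+L\lambda^2)f_i.\tag{1}$$
Let $l$ minimize $d_l$, and write $F,f,\sigma,d$ for $F_l,f_l,\sigma_l,d_l$. By (1), moving $x^*$ a distance $O(d)$ loses only a constant factor for every $i$. Put $\beta=1/(5LK)$.

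**Case (i): $\sqrt f\ge\beta\sigma$.** The component of $x^*$ in $\{\|F\|\le f\}$ contains some $x'\in M(\mathbb T,F)$. By Lemma 7,
$$\operatorname{dist}(x',x^*)\le K(\sqrt f+\sigma)\le K(1+1/\beta)^2d,$$
and (1) finishes this case.

**Case (ii): $\sqrt f<\beta\sigma$.** Choose $a$ such that $G=F^a$ satisfies $\|\nabla G(x^*)\|\ge\sigma/\sqrt2$, and let $\Gamma=\Gamma_a(F)$.

We first move to $\Gamma$. Within distance $2f/\sigma$ of $x^*$, the matrix $DF$ changes by at most $2L\beta^2\sigma\le\sigma/10$. In this ball $G$ has slope at least $\sigma/2$ in the direction $\nabla G(x^*)$. Hence it has a zero $x_1$ with $\operatorname{dist}(x_1,x^*)\le2f/\sigma\le4d$. At this point
$$\|\nabla G(x_1)\|\ge0.6\sigma,\qquad0.9\sigma\le\sigma_F(x_1)\le1.1\sigma,$$
so $x_1\in\Gamma$. Also $\eta:=\|F(x_1)\|\le(3+4L\beta^2)f\le4f$, so $\sqrt\eta\le2\beta\sigma$. By (1), it suffices to approximate $x_1$.

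Let $S$ be the component of $x_1$ in $\{y\in\Gamma:\|F(y)\|\le\eta\}$, and let $y\in S$. Lemma 7, applied at $x_1$, gives $\operatorname{dist}(x_1,y)\le2K\sigma$. Applied at $y$, it gives
$$0.9\sigma\le\sigma_F(x_1)\le\sigma_F(y)+LK\big(2\beta\sigma+\sigma_F(y)\big).$$
Thus $\sigma_F(y)\ge\sigma/(4LK)$. Since $y\in\Gamma$, we get $\|\nabla G(y)\|\ge\sigma/(8LK)$. In particular, $S$ is a point, an arc or a closed loop of the orbit of $G$ through $x_1$.

On $S$, each coordinate ranges over an arc of length at most $4K\sigma$. All but finitely many coordinate circles contain at most $2D$ zeros of $G$. Adding the total variations of the two coordinates shows that $S$ has length at most $16DK\sigma$. The orbit therefore traverses $S$ in time at most $128DLK^2$, which does not depend on $\sigma$.

By Observation 3, $S$ meets $M(\Gamma,F)$. Lemma 5 with $h_m=\|F_m\|^2$ completes the proof. ∎

Multiplying a map by a positive number changes neither its local minimizers nor the sets $\Gamma_a$. Hence Theorem 8 also holds for positive multiples of members of $\mathcal F$. Identically zero maps may be included as well, since they impose no requirement.

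## 4 Algorithms for Aligning Points to Lines

**Notation.** We write $\mathbf i=\sqrt{-1}$, and $\operatorname{sp}\{v\}$ for the span of $v$. Fix two central pairs $j,k$ with $p_j\ne p_k$. An alignment is *pinned* if $r_j=r_k=0$. We parametrize the pinned alignments in two cases.

**Distinct lines.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ so that $\ell_j=\mathbb R\times\{0\}$ and $\ell_k=e^{\mathbf i\nu}\mathbb R\times\{0\}$, where $0<\nu<\pi$. A pinned alignment $g(\psi,\varphi)$ is determined by the direction $e^{\mathbf i\psi}$ of $gp_k-gp_j$ and by a rotation angle $\varphi$ about this segment. The point $p_j$ is placed at
$$\frac{\|p_j-p_k\|}{\sin\nu}\sin(\psi-\nu)=\mu e^{\mathbf i\psi}+\bar\mu e^{-\mathbf i\psi},\qquad\text{where }\ 2|\mu|=\frac{\|p_j-p_k\|}{\sin\nu}.$$
Let $p_i$ have height $a_i$, radius $\rho_i$ and angle $\varphi_i$ in cylindrical coordinates about the axis from $p_j$ to $p_k$. Then
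$$g(\psi,\varphi)p_i=\Big(\big(\mu+a_i+\mathbf i\rho_i\cos(\varphi+\varphi_i)\big)e^{\mathbf i\psi}+\bar\mu e^{-\mathbf i\psi},\ \ \rho_i\sin(\varphi+\varphi_i)\Big).\tag{2}$$
Denote this point by $(w,z)$, and let $(e^{\mathbf i\chi_i}\cos\omega_i,\sin\omega_i)$ span $\ell_i$. Projecting onto $\ell_i^\perp$ gives the *residual map*
$$F_i(\psi,\varphi)=\big(\operatorname{Im}(we^{-\mathbf i\chi_i}),\ \ z\cos\omega_i-\operatorname{Re}(we^{-\mathbf i\chi_i})\sin\omega_i\big).\tag{3}$$
It lies in $\mathcal P_1^2$ and satisfies $\|F_i(x)\|=r_i(g(x))$.

**Equal lines.** Let $v$ be one of the two unit vectors of $\ell_j=\ell_k$. Let $g_v(\lambda,\varphi)$ place $p_j$ at $\lambda v$, turn $p_k-p_j$ to the direction $v$, and rotate by $\varphi$ about the line. Let $\lambda_i(\varphi)$ minimize $r_i(g_v(\lambda,\varphi))$ over $\lambda$, with $\lambda_i\equiv0$ if $\ell_i=\ell_j$. This is a trigonometric polynomial of degree at most one.

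### 4.1 Algorithm 1: Four-Point

> **Input:** Four central pairs, indexed $j,k,l,m$, possibly with repetitions.
> **Output:** A set $C$ of $O(1)$ alignments.
>
> 1. Set $C\gets\{p\mapsto p-p_j\}$. If $p_j=p_k$, return $C$.
> 2. If $\ell_j\ne\ell_k$, add $g(x)$ to $C$ for every $x\in M(\mathbb T,F_l)\cup M(\Gamma_1(F_l),F_m)\cup M(\Gamma_2(F_l),F_m)$.
> 3. If $\ell_j=\ell_k$, do the following for both choices of $v$. Put $h_m(\varphi)=r_m(g_v(\lambda_l(\varphi),\varphi))^2$, and add $g_v(\lambda_l(\varphi),\varphi)$ to $C$ for every $(0,\varphi)\in M(\{\psi=0\},h_m)$.
> 4. Return $C$.

**Overview and intuition.** The first two pairs are satisfied exactly, which leaves two degrees of freedom. A three-point solver would spend both on the third pair. However, the third residual may be almost constant along a curve, and then it carries little information about the position on that curve. Algorithm 1 lets the third pair choose a curve and the fourth choose a point on it.

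### 4.2 Algorithm 2: Align-PnP

> **Input:** A set $A$ of $n$ central pairs in $\mathbb R^3$.
> **Output:** The union of the outputs of Algorithm 1 over all $(j,k,l,m)\in[n]^4$.

## 5 Statements of Main Results

The proofs for this section are in the appendix. Centrality enters twice. First, scaling about the origin preserves every line, so it suffices to pin two pairs by a similarity.

**Lemma 9 (pinning).** *Suppose that the points are not all equal, and let $g^*$ be an alignment. There are $j,k$ with $p_j\ne p_k$, and a map $Zp=\varsigma Rp-t$ with $\varsigma\ge0$ and $R$ a rotation, such that:*

1. *$Zp_j\in\ell_j$ and $Zp_k\in\ell_k$;*
2. *$\|Zp_i-g^*p_i\|\le3r_i(g^*)$ for every $i$;*
3. *if $\varsigma<1/2$, then $\|p_i-p_j\|\le4r_i(g^*)$ for every $i$.*

Second, the residual maps of a central camera remain tame in every degenerate limit.

**Lemma 10 (tameness).** *There is one compact family $\mathcal F_0\subset\mathcal P_1^2$ of tame maps such that every residual map (3), for every central input, is a non-negative multiple of a member of $\mathcal F_0$.*

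### 5.1 Aligning Points-To-Lines

**Theorem 11 (main theorem).** *There is an absolute constant $c_0$ such that, for every set $A$ of $n$ central pairs in $\mathbb R^3$, Algorithm 2 returns a set $C$ of $O(n^4)$ alignments in $O(n^4)$ time with the following property. For every alignment $g^*$ there is $g\in C$ such that*
$$\operatorname{dist}(gp_i,\ell_i)\le c_0\cdot\operatorname{dist}(g^*p_i,\ell_i)\qquad\text{for every }i\in[n].$$

**Corollary 12 (general costs and unknown matching).** *For every $s$-log-Lipschitz cost,*
$$\min_{g\in C}\operatorname{cost}(A,g)\le c_0^s\inf_g\operatorname{cost}(A,g).$$
*Moreover, let $\operatorname{lip}:[0,\infty)\to[0,\infty)$ be $s$-log-Lipschitz and computable in $O(1)$ time. Then $\sum_i\operatorname{lip}(\operatorname{dist}(gp_i,\ell_{\pi(i)}))$ can be minimized over alignments $g$ and permutations $\pi$, up to the factor $c_0^s$, in $O(n^{11})$ time.*

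### 5.2 Sampling for Big Data

**Theorem 13 (four-point RANSAC).** *Let $\varepsilon,\delta\in(0,1/2)$. There is $m\in O(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$ such that the following holds for every central input and every alignment $g^*$. Run Algorithm 2 on $m$ pairs sampled independently and uniformly. With probability at least $1-\delta$, some output $g$ satisfies $r_i(g)\le c_0r_i(g^*)$ for all but $\varepsilon n$ indices $i$.*

For example, let $\operatorname{cost}_k$ be the sum of the $n-k$ smallest values $r_i^s$. The best output for $\operatorname{cost}_{k+\lfloor\varepsilon n\rfloor}$ can be found in $O(nm^4)$ time. With probability at least $1-\delta$, its value is at most $c_0^s\operatorname{cost}_k(A,g^*)$.

### 5.3 Angular Error

Orient each $\ell_i$ by a unit vector $v_i$. Let $\alpha_i(g)\in[0,\pi]$ be the angle between $gp_i$ and $v_i$, with $\alpha_i(g)=\pi$ if $gp_i=0$.

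**Theorem 14.** *There is an absolute constant $c_1$ with the following property. Let $\kappa\ge2$, and let $A$ be a central input in which the sine of the angle between every two lines is at least $1/\kappa$. In $O(n^4\log^2\kappa)$ time we can compute a set $C$ of $O(n^4\log^2\kappa)$ alignments such that, whenever*
$$0<\max_i\|g^*p_i\|\le\kappa\min_i\|g^*p_i\|,$$
*some $g\in C$ satisfies $\alpha_i(g)\le c_1\alpha_i(g^*)$ for every $i$.*

### 5.4 Lower Bounds

**Theorem 15 (the size is optimal).** *For every $c\ge1$ and $n\ge4$, there are $n$ central pairs in $\mathbb R^3$ for which every $c$-centroid set has at least $\lfloor n/4\rfloor^4$ elements.*

A *three-point solver* is any function that maps ordered triples of central pairs to sets of alignments of uniformly bounded size. Its outputs need not fit the triple exactly.

**Theorem 16 (three pairs do not suffice).** *For every three-point solver and every $c\ge1$, there are four central pairs, whose points form a unit square, such that every output $h$ on every triple of them satisfies*
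$$\max_ir_i(h)>c\cdot\inf_g\max_ir_i(g).$$

Since $n=4$, the same failure holds for the sum of distances and for least squares.

**Theorem 17 (centrality is needed).** *Let $d\ge3$, $c\ge1$ and $0<\delta\le(2c)^{-3}$. There are five pairs in $\mathbb R^d$, four of them central, for which every $c$-centroid set has at least $\log(1/\delta)/(6\log(2c))$ elements.*

## 6 Conclusion and Open Problems

The planar simultaneous approximation theorem extends to a central camera in space, where the right sample size is four and the right number of candidates is $\Theta(n^4)$. It does not extend to arbitrary lines in any dimension above two.

Three questions remain. How small can $c_0$ be for a practical implementation of Algorithm 1? Does PnP have $(1+\varepsilon)$-centroid sets of size $n^4\varepsilon^{-O(1)}$? Do central pairs in dimension $d\ge4$ have constant-factor centroid sets of size bounded in terms of $n$ and $d$?

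## Appendix A: Proofs of Main Results

### A.1 Proof of Lemma 9

Write $r_i=r_i(g^*)$ and let $j$ minimize $r_j$. Translate all the points $g^*p_i$ by the shortest vector that puts $g^*p_j$ on $\ell_j$, and call the results $Y_i$. Then $\|Y_i-g^*p_i\|\le r_i$ and $\operatorname{dist}(Y_i,\ell_i)\le2r_i$.

Among the indices with $p_k\ne p_j$, choose $k$ minimizing $\tau=\operatorname{dist}(Y_k,\ell_k)/\|p_k-p_j\|$. Then
$$\tau\|p_i-p_j\|\le2r_i\qquad\text{for every }i.\tag{4}$$
Let $Y'$ be the projection of $Y_k$ onto $\ell_k$. Identify a plane containing the vectors $Y_k-Y_j$ and $Y'-Y_j$ with $\mathbb C$. Write $Y'-Y_j=\zeta\,(Y_k-Y_j)$, so that $|\zeta-1|=\tau$.

Let $Q$ act as multiplication by $\zeta$ on this plane and by $\varsigma=|\zeta|$ on its normal. Then $Q$ is $\varsigma$ times a rotation, and $\|Q-I\|=\tau$. Define $Zp_i=Y_j+Q(Y_i-Y_j)$.

Claim 1 holds by construction. By (4), $\|Zp_i-Y_i\|\le2r_i$, which gives Claim 2. If $\varsigma<1/2$ then $\tau>1/2$, and (4) gives Claim 3. ∎

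### A.2 Proof of Lemma 10

**A normal form.** Drop the index $i$. Put $\theta=\psi-\chi$, and write $\varphi$ for the shifted angle $\varphi+\varphi_i$. Let $W_1=\mu+a$ and $W_2=\mu e^{2\mathbf i\chi}$. By (2),
$$we^{-\mathbf i\chi}=(W_1+\mathbf i\rho\cos\varphi)e^{\mathbf i\theta}+\overline{W_2e^{\mathbf i\theta}}.$$
With $U=W_1-W_2$ and $V=(W_1+W_2)\sin\omega$, the map (3) becomes
$$\begin{aligned}F^1&=\operatorname{Im}\big((U+\mathbf i\rho\cos\varphi)e^{\mathbf i\theta}\big),\\F^2&=\rho\cos\omega\sin\varphi-\operatorname{Re}\big((V+\mathbf i\rho\sin\omega\cos\varphi)e^{\mathbf i\theta}\big).\end{aligned}\tag{5}$$
Since $a$ is real, $|\operatorname{Im}W_1|\le|\mu|=|W_2|$. That is, $(\operatorname{Im}W_1)^2-(\operatorname{Im}W_2)^2\le(\operatorname{Re}W_2)^2$. Multiplying by $4\sin^2\omega$ yields
$$4\sin\omega\,\operatorname{Im}U\,\operatorname{Im}V\le(\operatorname{Re}V-\sin\omega\operatorname{Re}U)^2.\tag{6}$$

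Let $\mathcal F_0$ consist of all translates on $\mathbb T$ of the maps (5) whose parameters satisfy (6), $\rho\ge0$ and $\rho^2+|U|^2+|V|^2=1$. This family is compact. Both (5) and (6) are homogeneous in $(\rho,U,V)$, so every residual map is a non-negative multiple of a member.

**Tameness.** Suppose that a member of $\mathcal F_0$ and its derivative both vanish at $(\theta,\varphi)$. The equations $F=\partial_\theta F=0$ give
$$U=-\mathbf i\rho\cos\varphi,\qquad V=\rho\cos\omega\sin\varphi\,e^{-\mathbf i\theta}-\mathbf i\rho\sin\omega\cos\varphi.$$
Hence $\rho\ne0$, and we rescale to $\rho=1$. The equations $\partial_\varphi F=0$ read
$$\sin\varphi\cos\theta=0,\qquad\cos\omega\cos\varphi=\sin\omega\sin\varphi\sin\theta.\tag{7}$$
Thus $\operatorname{Re}U=\operatorname{Re}V=0$. By (6) and (7),
$$0\ge\sin\omega\operatorname{Im}U\operatorname{Im}V=\cos\omega\cos\varphi\,(\sin\omega\sin\varphi\sin\theta)+\sin^2\omega\cos^2\varphi=\cos^2\varphi.$$
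So $\cos\varphi=0$, and (7) forces $\cos\theta=0$ and $\sin\omega=0$. Substituting into (5),
$$F(\theta+\xi_1,\varphi+\xi_2)=\big(\pm\sin\xi_1\sin\xi_2,\ \pm(\cos\xi_2-\cos\xi_1)\big).$$
The quadratic part is $(\pm\xi_1\xi_2,\ \pm(\xi_1^2-\xi_2^2)/2)$. Its norm is $\|\xi\|^2/2$, which is non-zero for $\xi\ne0$. ∎

### A.3 Proof of Theorem 11

The size and time bounds follow from Observation 3. Fix $g^*$. If all the points are equal, Line 1 of Algorithm 1 gives zero residuals. Otherwise apply Lemma 9. If $\varsigma<1/2$, the alignment $p\mapsto p-p_j$ of Line 1 $4$-dominates $g^*$, because every line contains the origin.

Assume now that $\varsigma\ge1/2$. Then $\tilde g=Z/\varsigma$ is an alignment. The lines are invariant under scaling, so $\tilde g$ is pinned at $j,k$ and
$$r_i(\tilde g)=\operatorname{dist}(Zp_i,\ell_i)/\varsigma\le8r_i(g^*).$$
It remains to dominate $\tilde g$.

**Case (i): $\ell_j\ne\ell_k$.** By Lemma 10 and Theorem 8, Line 2 outputs, for some $l$ and $m$, an alignment that $c(\mathcal F_0)$-dominates $\tilde g$.

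**Case (ii): $\ell_j=\ell_k$.** Write $\tilde g=g_v(\lambda,\varphi)$, and let $\Pi_i$ be the projection onto $\ell_i^\perp$. The $i$th residual vector is affine in $\lambda$ with slope $\Pi_iv$. Hence
$$r_i(\tilde g)\ge|\lambda-\lambda_i(\varphi)|\cdot\|\Pi_iv\|.$$
Choose $l$ minimizing $|\lambda-\lambda_l(\varphi)|$ among the indices with $\Pi_lv\ne0$, or any $l$ if there are none. Replacing $\lambda$ by $\lambda_l(\varphi)$ at most doubles every residual. Now apply Lemma 5 to the functions $h_m$ of Line 3, with $G=\sin\psi$, $\Gamma=\{\psi=0\}$ and $T=\pi$.

All the factors lost are absolute constants. ∎

### A.4 Proof of Corollary 12

If $g$ $c_0$-dominates $g^*$, then $\operatorname{cost}(A,g)\le c_0^s\operatorname{cost}(A,g^*)$ by the log-Lipschitz property, as in [1].

For unknown matching, run Algorithm 2 on all $n^2$ pairs $(p_i,\ell_j)$. The $O(n^8)$ outputs form a $c_0$-centroid set for every permutation at once. For each output, compute an optimal permutation in $O(n^3)$ time by the Hungarian method, and return the best result. ∎

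### A.5 Proof of Theorem 13

Let $N$ bound the output size of Algorithm 1. Say that $g$ *fails* at $i$ if $r_i(g)>c_0r_i(g^*)$.

Fix four positions in the sample, condition on the pairs drawn there, and fix one output $g$ of Algorithm 1 on them. If $g$ fails at more than $\varepsilon n$ indices, the remaining samples miss all these indices with probability at most $(1-\varepsilon)^{m-4}$.

Choose $m$ of the stated order such that $Nm^4(1-\varepsilon)^{m-4}\le\delta$. By the union bound, with probability at least $1-\delta$, every output that fails at no sampled index fails at no more than $\varepsilon n$ indices. Theorem 11, applied to the sample, provides such an output. ∎

### A.6 Proof of Theorem 14

We add auxiliary maps that force the candidate to preserve the distances from the camera.

**Step 1: pinning.** Let $I=\{i:\alpha_i(g^*)\le1/10\}$. Outside $I$, every alignment is a $10\pi$-approximation.

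For each $j$, include in $C$ an alignment that maps $p_j$ to $v_j$. This handles the case where $I$ is empty or all its points coincide: choosing $j\in I$ with the smallest error at most doubles the errors in $I$.

Otherwise apply Lemma 9 to the pairs in $I$. For $i\in I$,
$$\|Zp_i-g^*p_i\|\le3\alpha_i(g^*)\|g^*p_i\|\le0.3\|g^*p_i\|.$$
The points $Zp_j$ and $Zp_k$ are thus non-zero and lie on distinct lines, so $\varsigma>0$. The pinned alignment $\tilde g=Z/\varsigma=g(\psi,\varphi)$ satisfies $\alpha_i(\tilde g)\le5\alpha_i(g^*)\le1/2$ on $I$. The depths $t_i=\|\tilde gp_i\|$, for $i\in I$, are within a factor $2\kappa$ of each other.

It follows that $\rho_i\le t_i+t_j\le3\kappa t_i$ and $2|\mu|\le\kappa(t_j+t_k)\le4\kappa^2t_i$. Therefore
$$b_i=\min\{1,t_i/|\mu|\}\quad\text{and}\quad b_i'=\min\{1,t_i/\rho_i\}$$
lie in $[1/(2\kappa^2),1]$, where $b_i'=1$ if $\rho_i=0$. By (2), changing the angles by $\Delta\psi$ and $\Delta\varphi$ moves $\tilde gp_i$ by at most $(t_i+2|\mu|)|\Delta\psi|+\rho_i|\Delta\varphi|$. This is at most $t_i/2$ provided that
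$$|\Delta\psi|\le b_i/12\quad\text{and}\quad|\Delta\varphi|\le b_i'/12.\tag{8}$$

**Step 2: anchors.** Let $i\in I$. Since $\rho_i|\sin(\varphi+\varphi_i)|\le t_i$, the angle $\varphi$ is within $2b_i'$ of $-\varphi_i$ or of $\pi-\varphi_i$. Rotating to that value moves the point by at most $2t_i$. Hence, for one choice of sign,
$$|\mu+a_i\pm\mathbf i\rho_i+\bar\mu e^{-2\mathbf i\psi}|\le3t_i.$$
Let $\psi_\pm$ minimize the left side as a function of $\psi$. The triangle inequality gives $2|\mu||\sin(\psi-\psi_\pm)|\le6t_i$. So $\psi$ is within $5b_i$ of $\psi_\pm$ or of $\psi_\pm+\pi$. These six *anchors*, two for $\varphi$ and four for $\psi$, depend only on the pairs $i,j,k$.

**Step 3: markers.** Let $J$ be an integer constant, to be chosen below. Around each anchor $z$ of each $i\in[n]$, place the *markers* $z+u2^{-q}/J$, for all integers $|u|\le10J$ and $0\le q\le\log_2(4\kappa^2)$. For every $i\in I$, some marker is within $b_i/J$ of $\psi$, and some marker is within $b_i'/J$ of $\varphi$.

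For each marker $y$, add the maps $e^{\mathbf i\psi}-e^{\mathbf iy}$ and $e^{\mathbf i\varphi}-e^{\mathbf iy}$ to $F_1,\dots,F_n$. Their derivatives never vanish. So all maps of this form, together with $\mathcal F_0$, make up a compact tame family. Let $c\ge1$ be its constant in Theorem 8, which does not depend on $J$.

We have $O(n\log\kappa)$ maps, and hence $O(n^2\log^2\kappa)$ candidates for each $(j,k)$. Put them all in $C$. The candidate $g$ that approximates $(\psi,\varphi)$ satisfies $|\Delta\psi|\le(2c+1)b_i/J$ and $|\Delta\varphi|\le(2c+1)b_i'/J$ for every $i\in I$. Taking $J=\lceil12(2c+1)\rceil$ gives (8).

Consequently $\|gp_i\|\ge t_i/2$ and $\alpha_i(g)\le1/2+\pi/6<\pi/2$. Also
$$\sin\alpha_i(g)=r_i(g)/\|gp_i\|\le2c\,r_i(\tilde g)/t_i=2c\sin\alpha_i(\tilde g).$$
Thus $\alpha_i(g)\le5\pi c\,\alpha_i(g^*)$ on $I$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 15

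We may assume that $n=4m$, since pairs can be duplicated. Implicit constants may depend on $m$ and $c$. Let
$$q_1=(2,0,0),\quad q_2=(0,1,0),\quad q_3=(2,1,0),\quad q_4=(1,\tfrac12,0).$$
For small $x,y$, consider the alignments $g(x,y,\psi,\varphi)$ that put $q_1$ on $\operatorname{sp}\{(1,x,0)\}$ and $q_2$ on $\operatorname{sp}\{(y,1,0)\}$. Parametrize them smoothly as in Section 4, with the angles shifted so that $g(0,0,0,0)$ is the identity.

At the identity, $\partial_\psi g$ is the infinitesimal rotation about the vertical axis through $q_3$. Likewise $\partial_\varphi g$ is the rotation about the line $q_1q_2$, which contains $q_4$. Hence $\partial_\psi(gq_3)=\partial_\varphi(gq_4)=0$. The vectors $u_3=\partial_\varphi(gq_3)$ and $u_4=\partial_\psi(gq_4)$ are non-zero and orthogonal to $q_3$ and $q_4$, respectively.

For a small $\delta>0$ and every $a\in[m]$, pair $q_1,q_2,q_3,q_4$ with the lines spanned by
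$$(1,a\delta^2,0),\qquad(a\delta^2,1,0),\qquad q_3+a\delta u_3,\qquad q_4+a\delta u_4,$$
respectively. A tuple $\mathbf a\in[m]^4$ selects one pair for each point. On these four pairs, the alignment
$$g_{\mathbf a}=g(a_1\delta^2,\ a_2\delta^2,\ a_4\delta,\ a_3\delta)$$
has residuals $0,\ 0,\ O(\delta^2),\ O(\delta^2)$.

It suffices to show that for small $\delta$ no alignment $c$-dominates two of the $g_{\mathbf a}$. Suppose instead that $h_\delta$ dominates $g_{\mathbf a}$ and $g_{\mathbf a'}$, for fixed $\mathbf a\ne\mathbf a'$ and a sequence $\delta\to0$. The $h_\delta$ put $q_1$ and $q_2$ on nearly orthogonal lines, so they are bounded. A subsequence therefore converges to some $h$ with $hq_b\in\operatorname{sp}\{q_b\}$ for all $b$.

Since $q_4$ is the midpoint of $q_1q_2$, this forces $(hq_1,hq_2,hq_4)=\pm(q_1,q_2,q_4)$. Also $\|hq_3\|\ge\|hq_1\|-\|q_3-q_1\|=1$. So no $hq_b$ is zero.

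Now take $b$ with $a_b\ne a_b'$. If $b\le2$, then $h_\delta q_b$ lies on two distinct lines through the origin, so it is zero. If $b\ge3$, it is within $O(\delta^2)$ of two such lines at angle $\Omega(\delta)$, so its norm is $O(\delta)$. In both cases $hq_b=0$, a contradiction. ∎

### B.2 Proof of Theorem 16

Let $p_1=(0,0,1)$, $p_2=(1,0,1)$, $p_3=(1,1,1)$ and $p_4=(0,1,1)$. Implicit constants may depend on $c$ and on the solver's output size.

For $g$ near the identity, let $y_i(g)\in\mathbb R^2$ be the central projection of $gp_i$ to the plane $z=1$. Let $\mathcal G$ be the ball of radius $\eta$ around the identity in a chart of the six-dimensional space of alignments, and put $\delta=\eta^2$. For $g\in\mathcal G$, define the input $A_g$ by rounding each $y_i(g)$ to the grid $\delta\mathbb Z^2$ and taking the corresponding line. For small $\eta$, all residuals of $g$ on $A_g$ are at most $\delta$.

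**The solver has few outputs.** Every triple admits a non-zero infinitesimal rigid motion that moves each of its points along its line of sight:

- If the triple contains $p_1$, rotate about the line through the other two points. This moves $p_1$ vertically.
- For $p_2,p_3,p_4$, rotate about $p_3$ with angular velocity $(-1,-1,1)$. The velocities are $p_2$, $0$ and $-p_4$.

So the map from $g$ to the six image coordinates of a triple has rank at most five at the identity. It sends $\mathcal G$ to within $O(\eta^2)$ of a five-dimensional disc of radius $O(\eta)$. Only $O(\eta^{-5})$ rounded triples occur. Over all the inputs $A_g$, the solver thus has only $O(\eta^{-5})$ distinct outputs.

**Each output serves few inputs.** Suppose that all residuals of $h$ on $A_g$ are at most $c\delta$. The angles between the lines are bounded below, so the points $hp_i$ are bounded. Hence $hp_i=\lambda_i\,gp_i+O(\delta)$ for some real $\lambda_i$.

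The affine relation $\sum_i(-1)^ip_i=0$ is preserved by $g$ and by $h$. Therefore
$$\sum_{i=1}^3(-1)^i(\lambda_i-\lambda_4)\,gp_i=O(\delta).$$
Since $p_1,p_2,p_3$ are linearly independent and $g$ is near the identity, $\lambda_i=\lambda_4+O(\delta)$. Comparing side lengths gives $|\lambda_4|=1+O(\delta)$. Thus $gp_i=\pm hp_i+O(\delta)$, with one sign for all $i$. This confines $g$ to a set of volume $O(\delta^6)$.

Together, the outputs serve a volume of $O(\eta^{-5}\delta^6)=O(\eta^7)$, while $\mathcal G$ has volume $\Theta(\eta^6)$. For small $\eta$, some $A_g$ is served by none of them. ∎

### B.3 Proof of Theorem 17

Let $e_1,\dots,e_d$ be the standard basis, and take the following pairs.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $p_i$ | $0$ | $e_1$ | $2e_1$ | $(e_1+e_2)/2$ | $e_3$ |
| $\ell_i$ | $\operatorname{sp}\{e_2\}$ | $\operatorname{sp}\{e_1\}$ | $\operatorname{sp}\{e_1\}$ | $\operatorname{sp}\{e_1+e_2\}$ | $\delta e_1+e_3+\operatorname{sp}\{e_2\}$ |

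The alignments with $r_1=r_2=0$ are exactly
$$gp=R_\theta Qp-(\sin\theta)e_2,$$
where $R_\theta$ rotates the $(e_1,e_2)$-plane by $\theta$ and $Q$ is a rotation fixing $e_1$. For such an alignment,
$$gp_4=\tfrac12(\cos\theta-\sin\theta)(e_1+e_2)+\tfrac12R_\theta(Qe_2-e_2).$$
The component of $Qe_2$ orthogonal to the $(e_1,e_2)$-plane has length $\sqrt{1-Q_{22}^2}\ge|Q_{23}|$. The first coordinate of $gp_5$ is $-Q_{23}\sin\theta$. Hence
$$r_3=|\sin\theta|,\qquad\tfrac12|Q_{23}|\le r_4\le\tfrac12\|Qe_2-e_2\|,\qquad r_5\ge|Q_{23}\sin\theta+\delta|.\tag{9}$$

For $y\in[\delta,\delta^{2/3}]$, define $g_y$ by taking $\sin\theta=\delta/y$ and letting $Q$ rotate the $(e_2,e_3)$-plane by $\arcsin y$, so that $Q_{23}=-y$. Its residuals satisfy
$$r_1=r_2=0,\qquad r_3=\delta/y,\qquad r_4\le y,\qquad r_5=1-\sqrt{1-y^2}\le\delta^{4/3}\le\frac{\delta}{2c}.$$

An alignment that $c$-dominates $g_y$ also has $r_1=r_2=0$, so it has parameters $\theta',Q'$ as above. By (9),
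$$|\sin\theta'|\le c\delta/y,\qquad|Q_{23}'|\le2cy,\qquad|Q_{23}'\sin\theta'|\ge\delta/2.$$
It follows that $y/(2c)\le|Q_{23}'|\le2cy$. A single alignment therefore serves only values of $y$ within a factor $4c^2$ of each other. Covering $[\delta,\delta^{2/3}]$ requires at least $\log(1/\delta)/(6\log(2c))$ alignments. ∎
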